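\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}

\floatstyle{ruled}
\newfloat{algorithm}{thp}{lop}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Safe}{Safe}
\DeclareMathOperator{\ch}{ch}

\begin{document}

\title{Cautious Byzantine-resilient Convergence\\ of Oblivious Robots in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Byzantine convergence problem, $n$ anonymous oblivious robots observe each other's positions, up to $f$ of them behave arbitrarily, and the others have to approach a common point. An algorithm is \emph{cautious} if a correct robot always aims inside the convex hull of the correct robots. On a line, Bouzid, Potop-Butucaru and Tixeuil showed that deterministic cautious algorithms need exactly $2f+1$, $3f+1$ or $5f+1$ robots, according to whether the scheduler is fully synchronous, bounded, or merely fair. They asked what happens in higher dimension.

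We show that in $\R^d$ the first two thresholds become $(d+1)f+1$ and $(d+2)f+1$. For $d\ge2$ we give a cautious algorithm that converges with $(d+3)f+1$ robots under unbounded asynchrony, with outdated snapshots and interrupted moves. Hence the three thresholds in the plane are exactly $3f+1$, $4f+1$ and $5f+1$: the second dimension costs nothing in the asynchronous case.

For $d\geq 3$ we prove that $(d+3)f+1$ is optimal under either of two conditions: the scheduler may stop every move short of its destination, or the algorithm, like ours, only makes moves that could be slightly prolonged inside the hull. Without these conditions a gap of $f$ robots remains.
\end{abstract}

\section{Introduction}

A swarm of cheap robots should be able to regroup even when some of its members are faulty or hostile. It should also do so without being lured out of the region that its correct members occupy. This is difficult when the robots have no memory, no names and no common coordinate system, and can learn about each other only by looking.

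Such robots repeat look-compute-move cycles. In the ATOM model~\cite{SY99} the cycles are atomic. In the CORDA model~\cite{Pre01} they overlap, so a robot may act on an old snapshot. In both models a scheduler chooses which robots act. The \emph{convergence} problem asks that the distances between correct robots tend to zero, and an algorithm is \emph{cautious} if it never sends a correct robot outside the convex hull of the correct robots. We study how many robots a cautious algorithm needs in $\R^d$ to tolerate $f$ Byzantine ones.

\paragraph{Related works}
Cohen and Peleg~\cite{CP05} solved convergence under crash faults, and Agmon and Peleg~\cite{AP06} introduced Byzantine faults for the stronger task of gathering; see~\cite{FSW26} for recent work on that task. Byzantine convergence was first studied by Bouzid, Potop-Butucaru and Tixeuil~\cite{BPT}, on a line. They proved that the threshold for cautious algorithms is $2f+1$ under the fully synchronous scheduler and $3f+1$ under a $k$-bounded one. They later extended the second result to CORDA~\cite{BPTb} and showed that the threshold rises to $5f+1$ when the scheduler is only fair~\cite{BPTc}. Auger \emph{et al.}~\cite{ABCTU} certified the first two lower bounds in Coq. All three of~\cite{BPT,BPTb,BPTc} leave higher dimensions open.

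The message-passing analogue is approximate agreement~\cite{DLPSW}. In $\R^d$, with outputs in the hull of the correct inputs, its asynchronous threshold is $(d+2)f+1$, as shown by Mendes and Herlihy~\cite{MH13} and by Vaidya and Garg~\cite{VG13}. The latter authors also analyze simple iterative algorithms, which use $(d+2)f+1$ processes in synchronous rounds and $(d+4)f+1$ in asynchronous rounds. Their asynchronous algorithms tag values with round numbers, which oblivious robots do not have. The \emph{safe area} of~\cite{MH13,VG13} and its variants also underlie resilient rendezvous and vector consensus in control theory~\cite{PH17,ASLK22,YMLW19}, and recent work replaces the hull by a ball~\cite{MS26}. To our knowledge, no threshold was known for cautious oblivious robots in dimension $d\ge 2$ under an adversarial bounded or fair scheduler.

\paragraph{Our contributions}
We assume that a robot whose destination is at distance $\ell$ covers at least $\min\{\delta,\xi\ell\}$, where $\delta>0$ and $0<\xi\le1$ are unknown to the robots. The model of~\cite{BPT} is the case $\xi=1$. With $\xi<1$ the scheduler may stop every move short, as in the $\xi$-rigid model of Kirkpatrick \emph{et al.}~\cite{KKNPS}. An algorithm is \emph{strictly cautious} if each of its moves could be slightly prolonged without leaving the hull of the correct robots. The asynchronous algorithms of~\cite{BPTb,BPTc} have this property, and so do all of ours.

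\begin{thm}\label{thm:main}
Let $d\ge1$, $f\ge1$ and $n\ge f+2$. Consider deterministic algorithms for $n$ oblivious robots in $\R^d$ that know $f$ and see exact multiplicities.
\begin{enumerate}
\item In the fully synchronous ATOM model, cautious convergence is possible if and only if $n>(d+1)f$.
\item In the ATOM model with a $k$-bounded scheduler, for any $k\geq 1$, cautious convergence is possible if and only if $n>(d+2)f$. The robots need not know $k$.
\item In the ATOM or CORDA model with a fair scheduler, strictly cautious convergence is possible if and only if $n>\max\{5,d+3\}f$. If $d\le2$ or $\xi<1$, the same threshold holds for all cautious algorithms.
\end{enumerate}
\end{thm}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
Scheduler & Line \cite{BPT,BPTc} & Plane & $\R^d$, $d\ge3$\\ \hline
fully synchronous ATOM & $2f+1$ & $3f+1$ & $(d+1)f+1$\\
$k$-bounded ATOM & $3f+1$ & $4f+1$ & $(d+2)f+1$\\
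fair ATOM or CORDA & $5f+1$ & $5f+1$ & $(d+3)f+1\;^{*}$
\end{tabular}
\caption{Thresholds for cautious convergence. The starred lower bound assumes $\xi<1$ or a strictly cautious algorithm.}
\end{table}

The theorem leaves one case open: cautious but not strictly cautious algorithms under a fair scheduler, with $d\ge3$, $\xi=1$ and $(d+2)f<n\le(d+3)f$.

Part~1 and the lower bound in part~2 are routine adaptations of~\cite{BPT,VG13}, and the lower bound $5f+1$ is from~\cite{BPTc}. The new results are the following three.
\begin{enumerate}
\item \emph{A lower bound of $(d+3)f+1$.} The adversary makes a whole simplex of robots travel back and forth between two groups that barely move. This extends the one-dimensional shuttle of~\cite{BPTc}, with geometry in place of the mirror symmetry used there.
\item \emph{An algorithm for bounded schedulers with $(d+2)f+1$ robots.} The proof in~\cite{BPT} uses the fact that $f+1$ correct robots on one side of a point keep part of the safe area on that side. This fails for $d\geq 2$. We use a new rule to elect the robots that move.
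\item \emph{An algorithm for unbounded asynchrony with $(d+3)f+1$ robots, for $d\ge 2$.} The line and the bound $(d+4)f+1$ of~\cite{VG13} both suggest that $f$ more robots should be needed. The key is a geometric lemma. It provides a correct robot and a safe direction along which the sum of the distances to the other correct robots decreases at a rate above $2f$. This is more than the Byzantine robots can conceal.
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:cond} describes the moves open to a cautious robot. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:bounded} and~\ref{sec:async} present the algorithms, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:model}

We write $B(z,r)$ for the closed Euclidean ball with center $z$ and radius $r$. Collections of robots or of positions are multisets.

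\subsection{System model}

There are $n$ robots, which are points of $\R^d$. At most $f$ of them are Byzantine, and the adversary may place these anywhere at any time. The multiset of all positions at time $t$ is $P(t)$, and that of the correct positions is $U(t)$. The initial positions are arbitrary.

In each cycle a correct robot sees $P(t)$, with multiplicities, in a private coordinate system centered on itself. The unit and the orientation of this system are chosen by the adversary. The robot computes a destination from this snapshot alone, by a deterministic rule common to all robots and with exact real arithmetic. It then advances along the segment toward the destination. If this segment has length $\ell$, the scheduler may stop the robot once it has covered $\min\{\delta,\xi\ell\}$.

In the ATOM model time is discrete. The robots activated at step $t$ all see $P(t)$ and finish their moves before step $t+1$. A scheduler is \emph{fair} if it activates every correct robot infinitely often. A fair scheduler is \emph{$k$-bounded} if no correct robot is activated more than $k$ times between two consecutive activations of another. It is \emph{fully synchronous} if it activates all robots at every step.

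In the CORDA model time is continuous. A look is instantaneous, the rest of a cycle takes an arbitrary finite time, and robots may be seen while they move. Each correct robot performs infinitely many cycles, and finitely many in any bounded interval. A destination is \emph{pending} from the look until the end of the cycle. Every ATOM execution is also a CORDA execution.

\subsection{The Byzantine Convergence Problem}

\begin{definition}[Convergence]
An algorithm \emph{converges} if $\diam U(t)\to0$ in every execution.
\end{definition}

\begin{definition}[Cautious algorithm]
An algorithm is \emph{cautious} if, whenever a correct robot at $p$ looks at time $t$ and computes the destination $z$, we have $z\in\conv U(t)$. It is \emph{strictly cautious} if moreover $z+\epsilon(z-p)\in\conv U(t)$ for some $\epsilon>0$, which may depend on the configuration.
\end{definition}

For a cautious algorithm, the convex hull $K_t$ of the positions and pending destinations of the correct robots never grows.

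Throughout, $m=n-f$. When analyzing an algorithm we assume that exactly $m$ robots are correct. This loses nothing: surplus correct robots can be regarded as Byzantine, and any two correct robots belong to a common set of $m$ correct robots. A \emph{core} is a submultiset of $P(t)$ with $m$ elements. Thus $U(t)$ is a core. Every core contains at least $m-f$ correct robots, and at least one out of any $f+1$ robots.

\section{Necessary and sufficient conditions for cautious moves}\label{sec:cond}

\subsection{Necessary conditions}

\begin{lem}\label{lem:nec}
Suppose that a robot at $p$ runs a cautious algorithm and sees $P$. Then its move ends at $(1-\tau)p+\tau z$, where $0\le\tau\le1$ and $z\in\conv(P\setminus F)$ for every set $F$ of at most $f$ other robots. If the algorithm is strictly cautious, or if the robot is stopped after a fraction $\xi<1$ of its way, we can take $\tau<1$.
\end{lem}

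\begin{proof}
For each $F$, the same snapshot occurs in an initial configuration in which the Byzantine robots are those of $F$. So the destination lies in every $\conv(P\setminus F)$, and we take it as $z$. For a strictly cautious algorithm, take instead the point obtained by prolonging the move with the smallest of the finitely many values of $\epsilon$.
\end{proof}

\begin{lem}\label{lem:simplex}
Suppose that all robots stand on vertices of a nondegenerate simplex, and that every vertex other than $p$ carries at most $f$ robots. Then a cautious robot at $p$ does not move.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:nec} with $F$ the set of robots at a vertex $v\neq p$. The barycentric coordinate of $z$ at $v$ is zero. This holds for every $v\ne p$, so $z=p$.
\end{proof}

\subsection{Sufficient conditions}

The \emph{safe area}~\cite{MH13,VG13} of a multiset $X$ with more than $f$ points is
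\[
\Safe(X)=\bigcap_{Y\subseteq X,\ |Y|=|X|-f}\conv Y .
\]
It is an intersection of finitely many closed half-spaces, each of which misses at most $f$ points of $X$. The following properties are standard.

\begin{lem}\label{lem:safe}
Assume $m>f$.
\begin{enumerate}
\item[(a)] $\Safe(U)\subseteq\Safe(P)\subseteq\conv U$, and $\Safe(Q)\subseteq\conv(Q\cap U)$ for every core $Q$.
\item[(b)] If $|X|>(d+1)f$, then $\Safe(X)$ is nonempty, and it meets $\conv Z$ for every $Z\subseteq X$ with $|Z|>df$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) holds because $U$ is a core and $|Q\cap U|\ge m-f$ for every core $Q$. For (b), any $d+1$ of the sets $\conv Y$ share a point of $X$, and any $d$ of them share a point of $Z$. Helly's theorem, applied to these sets together with $\conv Z$, gives a common point.
\end{proof}

By (a), a robot that aims at a point between itself and $\Safe(P)$, or between itself and $\Safe(Q)$ for a core $Q$, is cautious. If it aims at most half of the way, it is strictly cautious.

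\section{Lower bounds}\label{sec:lower}

\subsection{Synchronous and bounded schedulers}

\begin{lem}\label{lem:lb1}
No cautious algorithm converges if $n\le(d+1)f$ in the fully synchronous ATOM model, or if $n\le(d+2)f$ in the ATOM model with a $1$-bounded scheduler.
\end{lem}

\begin{proof}
In the first case, place $n$ correct robots on at least two vertices of a $d$-simplex, with at most $f$ on each vertex. By Lemma~\ref{lem:simplex} nobody ever moves.

In the second case, place $m\le(d+1)f$ correct robots in the same way. Activate the occupied vertices in cyclic order, and always put all the Byzantine robots on the vertex being activated. Again Lemma~\ref{lem:simplex} applies.
\end{proof}

The second schedule is $(d+1)$-bounded even if the moves of the Byzantine robots are counted as activations.

\subsection{Fair schedulers}

We first recall the bound for the line.

\begin{lem}[{\cite[Theorem~3.6]{BPTc}}]\label{lem:five}
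On a line, with $\xi=1$ and no common orientation, no cautious algorithm converges in the ATOM model with a fair scheduler if $n\le5f$.
\end{lem}

This holds in every dimension and for every $\xi$. Indeed, a cautious algorithm keeps collinear robots collinear, and a smaller $\xi$ only strengthens the adversary.

Now let $d\ge2$. We call $(a,b;x_1,\dots,x_d)$ a \emph{spindle} if the $x_i$ span a hyperplane that strictly separates $a$ from $b$, and the segment $[a,b]$ crosses this hyperplane at a point $c$ in the relative interior of $\conv\{x_1,\dots,x_d\}$. The definition is symmetric in $a$ and $b$.

\begin{lem}\label{lem:spindle}
Suppose that the robots stand on a spindle, with exactly $f$ at $b$, exactly $f$ at each $x_i$, and the rest at $a$. Consider a move as in Lemma~\ref{lem:nec} with $\tau<1$.
\begin{enumerate}
\item[(a)] A move from $a$ ends at a point of $[a,c)$.
\item[(b)] If a move from $x_i$ ends at $x_i'$, then replacing $x_i$ by $x'_i$ gives a spindle.
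\end{enumerate}
\end{lem}

\begin{proof}
Choose affine coordinates in $\R\times\R^{d-1}$ such that $c=0$, $a=(-1,0)$, $b=(L,0)$ with $L>0$, and $x_j=(0,y_j)$. The $y_j$ are the vertices of a simplex with $0$ in its interior. Up to scaling they satisfy a single linear relation, and its coefficients are positive. Hence every $y\in\R^{d-1}$ has a unique expression $\sum_j\beta_jy_j$ with $\min_j\beta_j=0$.

Let $z=(t,y)$ be the point given by Lemma~\ref{lem:nec}. Taking for $F$ the robots at $b$ shows that $t\le0$. Taking for $F$ the robots at $x_j$, when the moving robot is not there, writes $z$ as a convex combination of $a$, $b$ and the $x_l$ with $l\ne j$. The coefficients of the $x_l$ in this combination must be the $\beta_l$, and $\beta_j=0$.

For a robot at $a$, all the $\beta_j$ vanish. So $z\in[a,c]$, which proves (a).

For a robot at $x_i$, all the $\beta_j$ with $j\ne i$ vanish. So $z\in\conv\{a,b,x_i\}$, and since $t\le 0$ we get $z\in\conv\{a,c,x_i\}$. As $\tau<1$, it follows that $x'_i=(t',\beta y_i)$ with $-1<t'\le0$ and $\beta>0$. The second coordinates therefore still form a simplex with $0$ in its interior. So the new points span a hyperplane that meets the line $ab$ in a single point, which lies in the relative interior of their hull. Its first coordinate is in $(-1,0]$, so it lies strictly between $a$ and $b$.
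\end{proof}

\begin{thm}\label{thm:lb}
Let $d\ge2$ and $n\le(d+3)f$. In the ATOM model with a fair scheduler, no strictly cautious algorithm converges, even if every move is completed. If $\xi<1$, no cautious algorithm converges. Both statements hold even when the robots share their axes and unit of length.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lb1} we may assume $n>(d+2)f$. Then $h=m-df$ satisfies $f<h\le2f$. Suppose that the algorithm converges.

The scheduler completes every move in the first case, and stops every move after the fraction $\xi$ in the second. So Lemma~\ref{lem:nec} always holds with $\tau<1$. All robots use the same axes and unit, and correct robots are activated in groups. The members of a group share a position and a snapshot, so they stay together.

\emph{An auxiliary execution.} Take any spindle. Put $h$ correct robots at $a$ and a group $X_i$ of $f$ correct robots at each $x_i$. Repeat the following two steps forever.
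\begin{enumerate}
\item With the $f$ Byzantine robots at $b$, activate $X_1,\dots,X_d$ in turn.
\item With the $f$ Byzantine robots at $a$, activate the correct robots at $a$.
\end{enumerate}
By Lemma~\ref{lem:spindle}(b) the points always form a spindle. In step~2 all robots therefore stand on the vertices $a,x_1,\dots,x_d$ of a simplex, and by Lemma~\ref{lem:simplex} the robots at $a$ never move. The execution is fair, so every $x_i$ tends to $a$.

We conclude the following. Suppose that $X_1,\dots,X_d$ are activated cyclically while they see $h$ robots at $a$ and $f$ robots at $b$. Then, whichever of these robots are really correct, the spindle is preserved and every $x_i$ tends to $a$.

\emph{The real execution.} Start from a spindle with $|a-b|=1$. Put a group of $f$ correct robots at $a$, a group of $h-f$ correct robots at $b$, and the groups $X_i$ at the points $x_i$. Both end groups are nonempty and have at most $f$ members. The $f$ Byzantine robots can therefore complete them to $h$ robots at either end and $f$ robots at the other.

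The execution consists of phases $j=1,2,\dots$ In an odd phase, the Byzantine robots show $h$ robots at $a$ and $f$ at $b$. The groups $X_i$ are activated cyclically, at least once each, until they are all within $2^{-j-2}$ of $a$. This takes finitely many steps, and then $|c-a|\le2^{-j-2}$. Next the group at $a$ is activated. By Lemma~\ref{lem:spindle}(a) it moves by at most $2^{-j-2}$, and with its new position as $a$ the points still form a spindle. Even phases are the same with $a$ and $b$ exchanged.

This execution is fair. The two end groups travel at most $1/4$ in total, so they do not converge.
\end{proof}

\section{Deterministic convergence under bounded schedulers}\label{sec:bounded}

\subsection{Convergence in the fully synchronous ATOM model}

\begin{thm}\label{thm:fsync}
If $n>(d+1)f$, a strictly cautious algorithm converges in the fully synchronous ATOM model.
\end{thm}

\begin{proof}
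Let $c$ be the center of the smallest ball enclosing $\Safe(P)$. This point lies in $\Safe(P)$ and does not depend on the coordinate system. Each robot aims halfway to $c$, and so covers at least the fraction
\begin{equation}\label{eq:lambda}
\lambda=\min\{\xi/2,\ \delta/\diam U(0)\}
\end{equation}
of its way to $c$. Hence $K_{t+1}\subseteq(1-\lambda)K_t+\lambda c$, and the diameter shrinks by the factor $1-\lambda$ at every step.
\end{proof}

\subsection{An algorithm for the semi-synchronous ATOM model}

In the rest of this section $n>(d+2)f$, so $m>(d+1)f$. The safe area is not a continuous function of the positions, and a small move can displace it a long way. Algorithm~\ref{alg:bounded} therefore lets only outer robots move. Let $\gamma=1/(3n^2)$.

\begin{algorithm}
\caption{Cautious convergence under a bounded scheduler, for a robot at $p$}\label{alg:bounded}
\textbf{Functions:}

$R(P)$ is the smallest diameter of a core.

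The robot is \emph{elected} if there are a core $Q$ and a unit vector $u$ such that
\begin{equation}\label{eq:elect}
(x-p)\cdot u\ \ge\ \gamma\,|x-p|\,\min\Bigl\{1,\frac{|x-p|}{2R(P)}\Bigr\}\qquad\text{for all }x\in Q .
\end{equation}
If $R(P)=0$, the minimum is read as $1$.

\medskip
\textbf{Actions:}

If elected, choose a point $s\in\Safe(P)$ farthest from $p$ and move toward $(p+s)/2$.
\end{algorithm}

The algorithm is strictly cautious. Condition~\eqref{eq:elect} holds in particular if $Q$ lies in a pointed cone $\{x:(x-p)\cdot u\ge\gamma|x-p|\}$. It also holds if $Q$ lies in a ball of radius at most $R(P)/\gamma$ with $p$ on its boundary, because
\begin{equation}\label{eq:ball}
x\in B(p+\varrho u,\varrho)\iff (x-p)\cdot u\ge|x-p|^2/(2\varrho).
\end{equation}

\subsection{Properties of Algorithm~\ref{alg:bounded}}

Fix a $k$-bounded execution that does not converge, and discard the steps at which no correct robot is activated. From some time on, every correct robot is activated in any $N=km+1$ consecutive steps.

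The polytopes $K_t=\conv U(t)$ are nested and have at most $m$ vertices. So they decrease to a polytope $K$ of diameter $D>0$. Let $V$ be the vertex set of $K$, and let $\epsilon_t\to0$ be the Hausdorff distance between $K_t$ and $K$. Studying the robots near the extreme points of a limit hull is a familiar approach; see for example~\cite{KKNPS}.

\begin{lem}\label{lem:damp}
There is a constant $C$ with the following property. If an elected robot goes from $p$ to $p'$ at step $t$, then for every $v\in V$, the point $p$ and the whole of $\Safe(P(t))$ lie within $C(|p'-v|+\epsilon_t)$ of $v$.
\end{lem}

\begin{proof}
Since $v$ is a vertex, there is a vector $w$ with $w\cdot(x-v)\ge|x-v|$ for all $x\in K$. For $x\in K_t$ the same inequality holds up to an error of $(|w|+1)\epsilon_t$. We have $p'=(1-\tau)p+\tau s$ with $p,s\in K_t$ and $\lambda\le\tau\le1/2$, where $\lambda$ is given by~\eqref{eq:lambda}. Hence
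\[
\lambda\bigl(|p-v|+|s-v|\bigr)\le|w|\,|p'-v|+(|w|+1)\epsilon_t .
\]
Finally, $\Safe(P(t))\subseteq B(p,|p-s|)$ by the choice of $s$.
\end{proof}

Call a set $W\subseteq V$ \emph{active} if, for every large $t$, we can designate a correct robot that is elected at its first activation from step $t$ on, in such a way that the distance from $W$ to this robot at time $t$ tends to $0$.

\begin{lem}\label{lem:active}
Let $W$ be active and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] For all large $t$, some vertex of $W$ has $f+1$ correct robots within distance $\epsilon$.
\item[(b)] For arbitrarily large $t$, the set $\Safe(U(t))$ lies within $\epsilon$ of a vertex of $W$.
\end{enumerate}
\end{lem}

\begin{proof}
Take any sequence $t_j\to\infty$, and consider the times $t_j+l$ with $0\le l\le(m+1)N$. Pass to a subsequence such that, for each offset $l$, the activated, elected and designated robots do not depend on $j$, and the position of every correct robot converges. Say that a robot \emph{sits} at $v\in V$ at offset $l$ if its limit position is $v$.

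By Lemma~\ref{lem:damp}, a robot that sits at $v$ at offset $l+1$ already sat at $v$ at offset $l$. So each of the $m$ robots stops sitting at most once. At each of the $m+1$ offsets $0,N,\dots,mN$, the designated robot sits at a vertex of $W$, and it is elected within the next $N$ steps. One of these $m+1$ moves must therefore leave its robot sitting at the same vertex $v\in W$. Let $l$ be the offset of this move. By Lemma~\ref{lem:damp}, $\Safe(P(t_j+l))$ tends to $v$, and so does its subset $\Safe(U(t_j+l))$. This proves (b).

Suppose that at most $f$ correct robots sit at $v$ at offset $l$. Then more than $df$ correct robots have their limit positions in the convex set $K\setminus\{v\}$, so their hull stays away from $v$. By Lemma~\ref{lem:safe}(b) this hull meets $\Safe(U(t_j+l))$, which is a contradiction. So $f+1$ robots sit at $v$ at offset $l$, and hence at offset $0$. Since the sequence $(t_j)$ was arbitrary, (a) follows.
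\end{proof}

Fix $a,b\in V$ with $|a-b|=D$.

\begin{lem}\label{lem:third}
$R(P(t))\ge D/3$ for all large $t$.
\end{lem}

\begin{proof}
Let $u_0=(a-b)/D$ and $W_a=\{v\in V:(a-v)\cdot u_0\le D/4\}$. We show that $W_a$ is active.

Bang's theorem~\cite{Bang} states that slabs covering a ball have total width at least its diameter. At time $t$, consider the slabs $\{u:|u\cdot(x-y)|\le|x-y|/(2n^2)\}$ for distinct points $x,y\in U(t)$. There are fewer than $n^2/2$ of them, each of width $1/n^2$. So some $u\in B(u_0,1/4)$ avoids them all.

Designate a correct robot whose position $p$ maximizes $u\cdot x$ over $U(t)$. Then
\[
(p-x)\cdot u\ge|p-x|/(2n^2)
\]
for all $x\in U(t)$, and by convexity for all $x\in K_t$. Since $|u|\le5/4$, the set $K_t$ lies in a cone as required by~\eqref{eq:elect}, with axis $-u/|u|$. The correct robots stay in $K_t$, so this robot is elected at its next activation.

Let $v\in V$ maximize $u\cdot x$ over $K$. Then $(a-v)\cdot u_0\le(a-v)\cdot(u_0-u)\le D/4$, so $v\in W_a$. Moreover $|p-v|\le2n^2(p-v)\cdot u\le 3n^2\epsilon_t$. Thus $W_a$ is active.

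By symmetry $W_b=\{v\in V:(v-b)\cdot u_0\le D/4\}$ is active too. By Lemma~\ref{lem:active}(a), for large $t$ every core contains a robot close to $W_a$ and a robot close to $W_b$. These two sets are at distance at least $D/2$.
\end{proof}

Let $\varrho=\liminf_t R(P(t))/\gamma$. Let $T$ be the set of vertices $v$ for which there is a point $o$ such that $|v-o|<\varrho$ and $v$ is the unique point of $K$ farthest from $o$.

\begin{lem}\label{lem:exposed}
The set $\{v\}$ is active for every $v\in T$. Moreover $a,b\in T$ and $R(P(t))\to D$, so that $\varrho=D/\gamma$.
\end{lem}

\begin{proof}
Let $v\in T$, with its point $o$. At time $t$, designate a correct robot farthest from $o$. Its position $p$ tends to $v$. From time $t$ on, all correct robots stay in $B(o,|p-o|)$, and for large $t$ the radius of this ball is at most $R(P(t'))/\gamma$ for all $t'\ge t$. By~\eqref{eq:ball} the robot is elected at its next activation.

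The unique point of $K$ farthest from $2b-a$ is $a$, at distance $2D$. By Lemma~\ref{lem:third}, $\varrho\ge n^2D>2D$. So $a\in T$, and likewise $b\in T$. Lemma~\ref{lem:active}(a) now gives $\liminf R(P(t))\ge D$, while $R(P(t))\le\diam K_t\to D$.
\end{proof}

\begin{lem}\label{lem:onlyvertices}
For every $\epsilon>0$, from some time on every elected correct robot is within $\epsilon$ of $V$.
\end{lem}

\begin{proof}
We first show that a ball of radius $\varrho$ that contains $T$ contains $K$. The functions $F(o)=\max_{v\in V}|v-o|$ and $F_T(o)=\max_{v\in T}|v-o|$ are convex and continuous. By the definition of $T$, they agree at every point of the open set $\{F<\varrho\}$ that is not equidistant from two vertices. So they agree on the closure of that set. Suppose that $F_T(o)\le\varrho<F(o)$. Since $F(a)=D<\varrho$, there is a first point $o'$ on the segment from $a$ to $o$ with $F(o')=\varrho$, and $o'\ne o$. Then $F_T(o')=\varrho$. But $F_T(a)<\varrho$ and $F_T(o)\le\varrho$, so convexity gives $F_T(o')<\varrho$. This contradiction proves the claim.

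Now consider robots elected at times $t_j\to\infty$, with positions $p_j\to p\in K$, cores $Q_j$ and vectors $u_j\to u$. It is enough to prove that $p\in V$. Let $v\in T$. By Lemmas~\ref{lem:active}(a) and~\ref{lem:exposed}, the cores $Q_j$ contain points tending to $v$. Passing to the limit in~\eqref{eq:elect}, with $|v-p|\le D$, gives
\[
(v-p)\cdot u\ge\gamma|v-p|^2/(2D)=|v-p|^2/(2\varrho).
\]
So the ball $B(p+\varrho u,\varrho)$ contains $T$, and therefore $K$. The point $p\in K$ lies on its boundary sphere, so $p$ is a vertex of $K$.
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg:bounded}}

\begin{thm}\label{thm:bounded}
If $n>(d+2)f$, then Algorithm~\ref{alg:bounded} converges in the ATOM model under a $k$-bounded scheduler, for every $k$.
\end{thm}

\begin{proof}
Suppose not, and keep the notation above. We first note that
\begin{equation}\label{eq:nested}
\Safe(U(t+1))\subseteq\Safe(P(t)).
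\end{equation}
Indeed, let $Q$ be a core at time $t$. Its correct members, at least $m-f$ in number, stay in $\conv Q$ during the step, because they move toward points of $\Safe(P(t))\subseteq\conv Q$. So $\Safe(U(t+1))\subseteq\conv Q$.

Choose $\epsilon>0$ so small that the balls $B(v,2C\epsilon)$, $v\in V$, are disjoint. By Lemma~\ref{lem:onlyvertices}, from some time on a correct robot farther than $\epsilon$ from $V$ never moves again. So each robot leaves the $\epsilon$-neighborhood of $V$ at most once after that time. Eventually, then, every elected robot ends its move within $\epsilon$ of $V$, and also $\epsilon_t\le\epsilon$.

Consider any later step at which a correct robot is elected. By Lemma~\ref{lem:damp}, $\Safe(P(t))$ lies in one of the balls $B(v,2C\epsilon)$. By Lemma~\ref{lem:safe} and~\eqref{eq:nested}, the nonempty sets $\Safe(U(t))$ and $\Safe(U(t+1))$ both lie in that ball. At the other steps $U$ does not change. Hence once $\Safe(U(t))$ lies in one of the balls, it stays there forever. But $\{a\}$ and $\{b\}$ are both active, so this contradicts Lemma~\ref{lem:active}(b).
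\end{proof}

\section{Deterministic convergence under unbounded asynchrony}\label{sec:async}

In this section $n>\max\{5,d+3\}f$. Thus $m\ge4f+1$ and $m\ge(d+2)f+1$. Let
\[
\kappa=\frac1{4n},\qquad\Lambda=100n^2,\qquad\theta=\Lambda^{-f-2},\qquad\eta=\Lambda^{-f-4}.
\]

In Algorithm~\ref{alg:async} a robot moves only when the others support the move. The vote of a robot is roughly the cosine of the angle between its direction and the direction of the move, except that very close robots abstain. Replacing a core by the true set of correct robots changes the total vote by at most $2f$. So a total above $2f$ guarantees that the move decreases a smoothed sum of distances between correct robots.

\begin{algorithm}
\caption{Cautious convergence under a fair scheduler, for a robot at $p$}\label{alg:async}
\textbf{Functions:}

Given a point $s\ne p$, let $r=|s-p|$ and $u=(s-p)/r$. The \emph{vote} of a point $x$ is
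\[
\omega(x)=\begin{cases}\dfrac{(x-p)\cdot u}{|x-p|+\kappa r}&\text{if }(x-p)\cdot u\ge0,\\[2mm]-1&\text{otherwise.}\end{cases}
\]
A \emph{witness} is a pair $(Q,s)$, where $Q$ is a core and $s\in\Safe(Q)\setminus\{p\}$, such that
\[
Q\subseteq B(p,3r)\qquad\text{and}\qquad\sum_{x\in Q}\omega(x)\ge2f+\tfrac14 .
\]
We call $r$ its \emph{radius}.

\medskip
\textbf{Actions:}

If there is a witness, choose one by any fixed rule and move toward $p+\eta(s-p)$.
\end{algorithm}

These conditions do not depend on the coordinate system, and the algorithm is strictly cautious by Lemma~\ref{lem:safe}(a).

\subsection{Properties of Algorithm~\ref{alg:async}}

The main point is that some correct robot always has a witness. For a unit vector $e$, define the \emph{chord} of a point $x\neq 0$ by $\ch_e(x)=\bigl|e-x/|x|\bigr|$, and put $\ch_e(0)=2$. If $x$ makes an angle $\alpha$ with $e$, its chord is $2\sin(\alpha/2)$.

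\begin{lem}\label{lem:geom}
Let $U$ be a multiset of $m\ge\max\{4,d+2\}f+1$ points of $\R^d$, not all equal. Let $s\in\Safe(U)$ minimize the largest distance to a point of $U$, and take $s$ as the origin. Then there is a point $p\in U$, farthest from $s$, such that $e=p/|p|$ satisfies
\[
\sum_{x\in U}\ch_e(x)\ge4f+1 .
\]
\end{lem}

\begin{proof}
Write $\Safe(U)$ as an intersection of finitely many closed half-spaces, each missing at most $f$ points of $U$. Let $\mathcal N$ be the set of outer normals of those half-spaces whose boundary contains $0$. For each $\nu\in\mathcal N$, at most $f$ points of $U$ satisfy $\nu\cdot x>0$. Let $E$ be the set of unit vectors pointing to the farthest points of $U$.

The convex hull of $E$ meets the cone generated by $\mathcal N$. Otherwise a separating vector $v$ would satisfy $v\cdot e>0$ on $E$ and $v\cdot\nu\le0$ on $\mathcal N$, and a small step along $v$ would improve $s$. So there is a vector
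\[
w=\sum_j\lambda_je_j=\sum_{i=1}^q\mu_i\nu_i,\qquad\sum_j\lambda_j=1,
\]
with $e_j\in E$, $\nu_i\in\mathcal N$ and positive coefficients. This is a system of $d+1$ linear equations in the coefficients. Take a solution of minimal support. It has at most $d+1$ terms in all, and the $\nu_i$ are linearly independent. Let
\[
A=\{x\in U:\nu_i\cdot x\le0\text{ for }i=1,\dots,q\}.
\]
Then $|A|\ge m-qf$, and $w\cdot x\le0$ for all $x\in A$.

\medskip
\emph{Case 1: $q\le d-1$.} Here $|A|\ge3f+1$. Put $\chi(x)=\sum_j\lambda_j\ch_{e_j}(x)$. We claim that
\begin{equation}\label{eq:chi}
\chi(x)\ge1\quad\text{and}\quad3\chi(x)+\chi(x')\ge4\qquad\text{for all }x\in A,\ x'\in U .
\end{equation}
This is clear if $x=0$. Otherwise let $y=x/|x|$ and $t_j=|e_j-y|\in[0,2]$. Then
\[
\sum_j\lambda_jt_j^2=2-2\,w\cdot y\ge2 .
\]
Since $t_j\ge t_j^2/2$, we get $\chi(x)\ge1$. This also gives the second inequality when $x'=0$.

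For $x'\neq0$, let $h=\bigl|y-x'/|x'|\bigr|\in[0,2]$, so that $\ch_{e_j}(x')\ge|t_j-h|$. We use the inequality
\[
3t+|t-h|\ \ge\ 4+(2-h/2)(t^2-2)\qquad(0\le t\le2).
\]
To verify it, note that the left side is linear on $[0,h]$ and on $[h,2]$, while the right side is convex. The two sides are equal at $t=0$ and at $t=2$, and at $t=h$ the left side exceeds the right by $h(2-h)^2/2$. Averaging the inequality over $t=t_j$ with weights $\lambda_j$ proves~\eqref{eq:chi}.

Since $m\ge4f+1$, we can choose $3f+1$ points of $A$ and $f$ further points of $U$. Group them into $f$ quadruples, each with three points of $A$, and one remaining point of $A$. By~\eqref{eq:chi}, $\sum_{x\in U}\chi(x)\ge4f+1$. So one of the $e_j$ has the required property.

\medskip
\emph{Case 2: $q=d$.} Now there is a single vector $e=w$, the $\nu_i$ form a basis, and $|A|\ge2f+1$. If every point of $A$ has chord $2$, we are done. Otherwise let $a\in A\setminus\{0\}$ make the smallest angle with $e$, and write this angle as $\pi-\phi$. Since $e\cdot a\le0$, we have $0<\phi\le\pi/2$. Every point of $A$ has chord at least $2\cos(\phi/2)$.

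Let $Z$ be the multiset of nonzero points of $U$ that make an angle smaller than $\phi$ with $e$. We claim that $|Z|\le(d-1)f$. Put $y=-a/|a|$ and $v=e-(\cos\phi)\,y$. Since $e\cdot y=\cos\phi$, we have $v\cdot a=0$. For $x\in Z$,
\[
v\cdot x>|x|\cos\phi-(\cos\phi)\,y\cdot x\ge0 .
\]
Write $v=\sum_i\mu'_i\nu_i$. The numbers $\nu_i\cdot a$ are nonpositive and not all zero, and $v\cdot a=0$. So some $\mu'_i$ is nonpositive. All the coefficients of $e$ are positive, so the segment from $e$ to $v$ contains a vector $v'$ that is a nonnegative combination of only $d-1$ of the $\nu_i$. For $x\in Z$ we have $e\cdot x>0$ and $v\cdot x>0$, hence $v'\cdot x>0$. Therefore $\nu_i\cdot x>0$ for one of these $d-1$ normals. This proves the claim.

Thus $U\setminus Z$ has at least $3f+1$ points, each with chord at least $2\sin(\phi/2)$, and it contains $A$. Counting $2f+1$ points of $A$ and $f$ other points of $U\setminus Z$, we obtain
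\[
\sum_{x\in U}\ch_e(x)\ \ge\ 2\cos\tfrac\phi2+2f\bigl(2\cos\tfrac\phi2+\sin\tfrac\phi2\bigr)\ \ge\ \sqrt2+4f .
\]
The last step holds because $2\cos\alpha+\sin\alpha$ is concave on $[0,\pi/4]$ and is at least $2$ at both ends.
\end{proof}

\begin{lem}\label{lem:enabled}
If the correct robots are not all at the same point, one of them has a witness of the form $(U,s)$, wherever the Byzantine robots are.
\end{lem}

\begin{proof}
Take $s=0$, $p$ and $e$ from Lemma~\ref{lem:geom}, and let $r=|p|$. Then $U\subseteq B(0,r)\subseteq B(p,3r)$. Fix $x\in U$ and let $c=\ch_e(x)/2$. We claim that
\[
|x-p|\ge cr\qquad\text{and}\qquad(x-p)\cdot u\ge c\,|x-p| .
\]
Both are clear for $x=0$ and for $x=p$. For the other points, the first follows from
\[
|x-p|^2=(r-|x|)^2+4c^2r|x|\ge c^2(r+|x|)^2,
\]
which is the Dunkl--Williams inequality~\cite{DW64}. For the second, let $\alpha$ be the angle at $0$ in the possibly degenerate triangle $0,p,x$. Since $|x|\le|p|$, the angle at $p$ is at most the angle at $x$, and hence at most $(\pi-\alpha)/2$. Its cosine is therefore at least $\sin(\alpha/2)=c$.

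It follows that $\omega(x)\ge c\cdot\frac{c}{c+\kappa}\ge c-\kappa$. Summing over $U$ gives a total vote of at least $(4f+1)/2-m\kappa\ge2f+\frac14$.
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg:async} in the CORDA model}

Fix a fair execution, and suppose that $\diam K_t$ decreases to a limit $D>0$. Shift the origin of time so that $\diam K_t\le2D$ from the start of every cycle that is in progress at time $0$. From time $0$ on, every witness then has radius at most $2D$, and every pending move has length at most $2\eta D$.

We first rule out witnesses of small radius. Such a witness reveals a tight cluster of $m-f$ correct robots. We show that this cluster persists, and then that it attracts the other robots.

\begin{lem}\label{lem:cluster}
Suppose that a correct robot at a point $z$ uses a witness of radius at most $\theta D$ at some time $t_1\ge0$. Then at all later times the ball $B(z,D/\Lambda)$ contains at least $m-f$ correct robots.
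\end{lem}

\begin{proof}
For $0\le i\le f$, let $r_i=4\theta\Lambda^iD$ and $B_i=B(z,r_i)$. Note that $r_f\le D/\Lambda$. A ball \emph{holds} a correct robot if it contains the robot's position and its pending destination, if any. We prove that from time $t_1$ on,
\begin{equation}\label{eq:hold}
\text{for some }i\in\{0,\dots,f\},\text{ the ball }B_i\text{ holds at least }m-f+i\text{ correct robots.}
\end{equation}
At time $t_1$, the core of the witness has $m-f$ correct members in $B(z,3\theta D)$. Since $2\eta\le\theta$, they are held by $B_0$.

A ball can lose a robot only when that robot computes a new destination. We treat simultaneous looks one after another. Consider a look, and let $i$ be the largest index that satisfies~\eqref{eq:hold} just before it. Suppose that the looking robot is held by $B_i$, stands at $p$, and uses a witness $(Q,s)$ of radius $r$. We must show that its destination lies in $B_i$.

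A member of $Q$ held by $B_i$ is within $2r_i$ of $p$, so its vote is at most $2r_i/(\kappa r)=8nr_i/r$. There are at most $n-(m-f)=2f$ other members, and each of their votes is at most $1$. Hence $\frac14\le8n^2r_i/r$, that is, $r\le32n^2r_i$. The position and the pending destination of every correct member of $Q$ are therefore within
\[
r_i+3r+2\eta D\le(2+96n^2)\,r_i\le\Lambda r_i
\]
of $z$.

If $i=f$, then $B_i$ holds all the correct robots. If $i<f$, we have just shown that $B_{i+1}$ holds all the correct members of $Q$. By the maximality of $i$, it holds no robots besides those held by $B_i$. In both cases $Q\cap U\subseteq B_i$. By Lemma~\ref{lem:safe}(a), $s\in B_i$, and so the destination lies in $B_i$.
\end{proof}

\begin{lem}\label{lem:large}
Every witness used by a correct robot from time $0$ on has radius greater than $\theta D$.
\end{lem}

\begin{proof}
Suppose not, and let $z$ be as in Lemma~\ref{lem:cluster}. The quantity $\rho(t)=\max_{x\in K_t}|x-z|$ decreases to a limit $\rho\ge D/2$. Consider a correct robot at $p$ that looks at a time $t>t_1$ with $\rho(t)\le1.1\rho$. Let $Z$ consist of $m-f$ correct robots in $B(z,2\rho/\Lambda)$ at that time. Note that $2\rho/\Lambda\le\rho/10$.

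\emph{If $|p-z|\ge0.9\rho$, the robot has a witness.} Since $m-f>df$, Lemma~\ref{lem:safe}(b) gives a point $s\in\Safe(U)\cap\conv Z$. Then $r=|s-p|\ge0.8\rho$, and $U\subseteq B(p,2.2\rho)\subseteq B(p,3r)$. Every $x\in Z$ satisfies $|x-s|\le4\rho/\Lambda\le\kappa r$, so
\[
\omega(x)\ge\frac{1-\kappa}{1+2\kappa}\ge1-3\kappa .
\]
The total vote of $U$ is at least $(m-f)(1-3\kappa)-f\ge m-2f-\frac34\ge2f+\frac14$.

\emph{If $|p-z|\ge\rho/2$ and the robot uses a witness $(Q,s)$, it moves well inside.} Since $|Z|>f$, the core $Q$ contains a robot of $Z$. So $3r\ge\rho/2-\rho/10$, and $r\ge\rho/10$. The destination and the end point of the move both have the form $p'=p+\tau(s-p)$ with $\tau_0\le\tau\le\eta$, where $\tau_0=\min\{\xi\eta,\delta/(2D)\}$. Hence
\[
|p'-z|^2=(1-\tau)|p-z|^2+\tau|s-z|^2-\tau(1-\tau)r^2\le\rho(t)^2-\tau_0\rho^2/200 .
\]

In the remaining cases, either the robot has no witness and stays within $0.9\rho$ of $z$, or $|p-z|<\rho/2$ and it stays within $\rho/2+2\eta D\le0.9\rho$ of $z$.

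So there is a $\rho'<\rho$ such that every sufficiently late cycle has its destination and its end point in $B(z,\rho')$. Once each correct robot has completed such a cycle, $K_t\subseteq B(z,\rho')$. This contradicts the definition of $\rho$.
\end{proof}

The next proof handles outdated snapshots as in the analysis of asynchronous gradient methods~\cite{TBA86}. No bound on the delays is needed, because a snapshot becomes misleading only through the moves of correct robots, and those moves themselves decrease the potential.

\begin{lem}\label{lem:finite}
The correct robots make only finitely many moves of positive length.
\end{lem}

\begin{proof}
Let $\sigma=\kappa\theta D$, let $U_1,\dots,U_m$ be the positions of the correct robots, and define
\[
\Psi=\sum_{i<j}\sqrt{|U_i-U_j|^2+\sigma^2}.
\]
The gradient $g(y)=y/\sqrt{|y|^2+\sigma^2}$ of $y\mapsto\sqrt{|y|^2+\sigma^2}$ has norm less than $1$ and is $1/\sigma$-Lipschitz. When robot $i$ advances in direction $u$, its motion decreases $\Psi$ at the rate
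\[
G_i=\sum_ju\cdot g(U_j-U_i)
\]
per unit of length. By the chain rule, the contributions of robots that move simultaneously add up.

Suppose that robot $i$ looks from $p$ at a time $t\ge0$ and uses a witness $(Q,s)$ of radius $r$. By Lemma~\ref{lem:large}, $\sigma\le\kappa r$. Hence $u\cdot g(x-p)\ge\omega(x)$ for every $x$. The cores $Q$ and $U$ differ in at most $f$ members each, and $|\omega|\le1$. So at the time of the look,
\[
G_i\ \ge\ \sum_{x\in U}\omega(x)\ \ge\ \sum_{x\in Q}\omega(x)-2f\ \ge\ \tfrac14 .
\]

Fix a time $t^*$, and let $L$ be the total distance traveled by the correct robots during $[0,t^*]$. For a cycle $c$ that starts in this interval, consider the part of $c$ before $t^*$. Let $\ell_c\le2\eta D$ be the distance traveled during that part by the robot performing $c$, and let $\Delta_c$ be the total distance traveled during it by all the correct robots. By the Lipschitz bound, $G_i\ge\frac14-m\Delta_c/\sigma$ throughout the move. The cycles of one robot are disjoint in time, so $\sum_c\Delta_c\le mL$.

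At most $m$ cycles are in progress at time $0$, and they contribute an amount bounded by a constant $C_0$ independent of $t^*$. Therefore
\[
\Psi(0)-\Psi(t^*)\ \ge\ \sum_c\ell_c\Bigl(\frac14-\frac{m\Delta_c}{\sigma}\Bigr)-C_0\ \ge\ L\Bigl(\frac14-\frac{2\eta Dm^2}{\sigma}\Bigr)-C_1,
\]
where $C_1$ is also independent of $t^*$. We have $2\eta Dm^2/\sigma=8nm^2/\Lambda^2\le\frac18$ and $\Psi\ge0$. So $L$ is bounded independently of $t^*$.

Finally, every move computed from time $0$ on has length at least $\min\{\delta,\xi\eta\theta D\}>0$, by Lemma~\ref{lem:large}.
\end{proof}

\begin{thm}\label{thm:async}
If $n>\max\{5,d+3\}f$, then Algorithm~\ref{alg:async} converges in the CORDA model under every fair scheduler.
\end{thm}

\begin{proof}
Suppose that $D>0$. By Lemma~\ref{lem:finite}, from some time on no correct robot moves and $U$ is constant, with diameter $D$. By Lemma~\ref{lem:enabled}, some fixed correct robot then has a witness wherever the Byzantine robots are. This robot moves at its next activation, which is a contradiction.
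\end{proof}

Theorem~\ref{thm:main} now follows. Its positive statements are Theorems~\ref{thm:fsync}, \ref{thm:bounded} and~\ref{thm:async}. Its negative statements are Lemmas~\ref{lem:lb1} and~\ref{lem:five} and Theorem~\ref{thm:lb}.

\section{Concluding remarks}\label{sec:conclusion}

For strictly cautious algorithms in dimension $d\ge2$, each loss of synchrony costs exactly $f$ robots: the thresholds are $(d+1)f+1$, $(d+2)f+1$ and $(d+3)f+1$. The line, where the last step costs $2f$, is the exception. Three questions remain.
\begin{enumerate}
\item Let $d\ge3$ and $\xi=1$. Can a cautious algorithm that is not strictly cautious converge under a fair scheduler with $(d+2)f<n\le(d+3)f$? To escape the proof of Theorem~\ref{thm:lb}, it would have to destroy the spindle, for instance by landing a robot exactly on its axis.
\item Theorem~\ref{thm:bounded} is proved for the ATOM model. Do $(d+2)f+1$ robots also suffice in the CORDA model under a $k$-bounded scheduler, as they do on the line~\cite{BPTb}?
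\item Our algorithms are designed for resilience only. They search through all the cores, and Algorithm~\ref{alg:async} takes steps of relative length $n^{-\Theta(f)}$. Can the same thresholds be reached with efficient computations and fast convergence?
\end{enumerate}

\end{document}
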